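# Rewarding Risk: Convexity of the Invasion Rate in Finite Moran Populations Facing Stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a mutant in a finite population should avoid or seek fitness fluctuations has mostly been studied through approximations and simulations for particular kinds of noise. Here we give exact answers for well-mixed populations of fixed size under frequency-independent selection, in continuous time and with rates bounded above and away from zero. For the Moran process with selection on survival, we prove that the fixation probability of a single mutant is a strictly convex functional of its time-dependent fitness. This holds for every population size, selection strength and stationary environment. With selection on fecundity, the same is true of the invasion rate, which weights fixation by the chance of entering the population. By these measures, every mean-preserving spread of fitness helps the mutant, and a blend of specialists does worse than the best of them. When mean fitness trades off against the amplitude of fluctuations, the best strategy takes at least as much risk as the Kelly strategy. For the Fermi process in a two-state Markov environment, we prove that the invasion rate increases with fitness variance and decreases with the switching rate. In that model, with at least three individuals, removing all fitness variance can raise the unweighted fixation probability if and only if the mutant's mean fitness exceeds the resident's.

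## I. Introduction

The conditions that decide which organisms survive and reproduce rarely stay the same for long. A lineage may respond by performing moderately well at all times, or by excelling in some periods at the price of doing badly in others. The first response is called variance-averse and the second variance-prone.

In an unlimited population, the choice is settled by the long-term growth rate, that is, by the geometric mean fitness or Kelly criterion [1–3]. In a finite population, a new lineage must also escape demographic extinction, and its success is measured by its fixation probability. This depends on the whole law of the environment. Diffusion, branching and asymptotic methods describe it in several regimes [4–7]. Danino and Shnerb, for instance, found that dichotomous noise helps a nearly neutral mutant but harms a clearly beneficial one [7]. For Markov switching, exact linear equations are available and can be solved numerically [8].

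Calvo, Muñoz and Galla [9] posed the problem as one of strategy: given two mutants facing the same environment, does the more variable one do better or worse? Their simulations of the Fermi process indicate that slow environments reward gambling. They also found room for bet-hedging when the mutant is fitter than the resident on average.

Here we show that such comparisons are governed by a convexity principle. In the Moran process, the rate of successful invasion is a strictly convex functional of the mutant's entire fitness process. The environment only needs to be stationary, and no limit of large populations or weak selection is taken. We then turn to the two-state Fermi process of Ref. [9]. There we determine how the invasion rate depends on variance and switching speed, and find the exact mean fitness above which complete hedging can pay.

Some special cases and ingredients are known. For constant selection, convexity of the Fisher–Wright fixation formula is discussed in Ref. [10]. For a population of two, our equations are those of a single-server loss system, for which dependence on the switching speed and convexity in the amplitude of a periodic input were established in Refs. [11,12]. These belong to a line of work on Ross's conjecture that fluctuating input worsens congestion [13,14]. Our proof uses Siegmund's dual chain [15] and was suggested by Hajek's comparison theorem for diffusions [16]. To our knowledge, convexity in the fitness process for general population sizes is new.

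## II. Model definition and setup

### A. Demographic dynamics

A population of $N\ge2$ individuals contains $X(t)$ mutants. Given the environment, $X$ jumps

$$
j\to j+1\ \text{ at rate }\lambda_j\,b(t),\qquad j\to j-1\ \text{ at rate }\lambda_j\,d(t),\qquad \lambda_j=\frac{j(N-j)}{N}.\tag{1}
$$

The states $0$ and $N$ are absorbing. The mutant's fitness advantage is $s=b-d$, the coefficient in the replicator equation $\dot x=s(t)x(1-x)$. Three standard models have this form.

1. **Moran process [17] with survival selection:** $(b,d)=(1,1-s)$. Residents die at rate $1$ and mutants at rate $1-s$. Each is replaced by a copy of a uniformly chosen individual.
2. **Moran process with fecundity selection:** $(b,d)=(1+s,1)$. Residents reproduce at rate $1$ and mutants at rate $1+s$. Each offspring replaces a uniformly chosen individual.
3. **Fermi process:** $b=1/(1+e^{-\beta\Delta\pi})$ and $d=1-b$, where $\Delta\pi$ is the payoff difference. As in Ref. [9], we call $b$ and $d$ the fitnesses of mutant and resident, and write $\mu_f$ and $\sigma_f^2$ for the mean and variance of $b$.

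### B. Stochastic environments

We call $(b,d)$ *admissible* if it is a measurable stationary process with values in a compact subset of $(0,\infty)^2$. All rates below are admissible. Examples include Markov switching, periodic seasons with a uniform phase, and bounded noise with long memory.

Strategies that are compared respond to the same environment, so they are jointly stationary. We identify two strategies if they agree almost surely at time zero. A bar denotes a stationary mean. Thus $\bar s$ is the mean growth rate that the Kelly criterion maximizes, the logarithm of the geometric mean fitness.

In the *two-state environment*, the state $\omega$ switches from $1$ to $2$ at rate $\nu p_2$ and back at rate $\nu p_1$, where $p_1+p_2=1$ and $\nu,p_1,p_2>0$. Reference [9] works in discrete time, with switching probabilities $p_\pm>0$. For $p_++p_-<1$, that model has exactly the same fixation probability as our Fermi process with

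$$
p_2=\frac{p_+}{p_++p_-},\qquad \nu=\frac{N(p_++p_-)}{1-p_+-p_-}\tag{2}
$$

(Appendix E). Discrete-time environments with $p_++p_-\ge1$ are not treated here.

### C. Measures of mutant success

Let $\varphi_j(t)$ be the probability of fixation from $j$ mutants at time $t$, given the whole environmental path. We study

$$
\phi_1=\mathbb E[\varphi_1(0)],\qquad \psi[b,d]=\mathbb E[b(0)\varphi_1(0)].\tag{3}
$$

The first quantity is the usual *fixation probability* of a mutant inserted at a random time. We call the second the *invasion rate*. If rare migrants or mutant propagules arrive steadily and must win a place as any other mutant offspring does, they enter at a rate proportional to $b(t)$. Successful invasions then occur at a rate proportional to $\psi$.

The two measures satisfy $(\inf b)\,\phi_1\le\psi\le(\sup b)\,\phi_1$. Under survival selection they coincide. For constant rates $\bar b,\bar d$, the fixation probability is

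$$
\phi^0=\Big(\sum_{k=0}^{N-1}\gamma^k\Big)^{-1},\qquad \gamma=\bar d/\bar b.\tag{4}
$$

## III. Arbitrary stationary environments: Exact results

### A. The convexity principle

**Theorem 1.** *For every $N\ge2$, the invasion rate $\psi[b,d]$ of admissible rates is strictly convex in the process $b$ for fixed $d$, and strictly convex in the process $d$ for fixed $b$. In particular, under survival selection, any two distinct strategies satisfy*

$$
\phi_1[\alpha s^{(1)}+(1-\alpha)s^{(2)}]<\alpha\,\phi_1[s^{(1)}]+(1-\alpha)\,\phi_1[s^{(2)}],\qquad 0<\alpha<1.\tag{5}
$$

*Under fecundity selection, the same inequality holds for $\psi$.*

The proof is in Appendix A. It follows the invasions accumulated over a long interval. The second variation of this total, for any environmental path and any perturbation, can be written as a sum of squares with nonnegative coefficients. The decisive sign comes from the concavity of $j(N-j)$, that is, from competition for a finite number of places.

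### B. Consequences for strategy choice

For either Moran process, write $\psi[s]$ for the invasion rate. Under survival selection, each statement below is a statement about $\phi_1$ itself.

**Corollary 2.** *Consider either Moran process with $N\ge2$ and admissible strategies. Let $\xi\ne0$ be a bounded, mean-zero process, jointly stationary with them.*

*(a) If $\mathbb E[\xi(t)\mid s(\cdot)]=0$ for all $t$, then $\psi[s+\sigma\xi]$ is strictly increasing in $\sigma\ge0$. The condition always holds when $s$ is constant.*

*(b) A weighted average of two or more distinct strategies, with positive weights, has a strictly lower invasion rate than the best of them.*

*(c) Let the available strategies be $s_\sigma=\mu(\sigma)+\sigma\xi$ for $0\le\sigma\le\sigma_{\max}$. Let $\sigma_K$ be a Kelly strategy, that is, a maximizer of $\mu$. Every $\sigma<\sigma_K$ has a strictly lower invasion rate than $\sigma_K$. If $0<\sigma_K<\sigma_{\max}$ and $\mu$ is differentiable at $\sigma_K$, every slightly larger $\sigma$ has a strictly higher one.*

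Part (a) says that invasion rewards increasing risk in the sense of Rothschild and Stiglitz [18], whatever the skewness or correlations of the noise. Part (c) says that the best invader gives up some growth to gain variance whenever the growth optimum is smooth and interior. Classical bet-hedging can still be useful, because it raises $\bar s$. What does not pay is to reduce the amplitude below the Kelly level.

Theorem 1 also gives a bound when both rates fluctuate, as they do in the Fermi process.

**Corollary 3.** *For every $N\ge2$ and admissible $(b,d)$, one has $\psi[b,d]\ge\bar b\,\phi^0$. Equality holds if and only if $b/d$ is almost surely constant.*

Both corollaries are proved in Appendix B.

## IV. Influence of variance and switching time scales

Theorem 1 varies one rate at a time and keeps the environment fixed. For ordered Markov environments, we can vary both rates together and also change the speed of the environment.

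Let $\omega(t)$ be a stationary, irreducible, nearest-neighbor Markov chain on $\{1,\dots,n\}$ with generator $\nu\mathcal G$. Let

$$
b_\omega=\bar b+\sigma\xi_\omega,\qquad d_\omega=\bar d-\sigma\zeta_\omega,\tag{6}
$$

where $\xi$ and $\zeta$ have mean zero, are nondecreasing in $\omega$, and are not both zero. Higher states are thus better for the mutant.

**Theorem 4.** *In this setting, for all $N\ge2$, $\nu>0$ and $\sigma>0$ such that the rates are positive,*

$$
\frac{\partial\psi}{\partial\sigma}>0,\qquad\frac{\partial\psi}{\partial\nu}<0.\tag{7}
$$

The proof is in Appendix C. Taking $n=2$ and $\xi=\zeta$ covers the two-state Fermi process. At every mean fitness, its invasion rate rises with $\sigma_f$ and rises as the environment slows down. Taking $\bar b=1$ and $\xi=0$ gives both conclusions for $\phi_1$ under survival selection.

In particular, the invasion rate has no optimal intermediate switching speed. This contrasts with frequency-dependent games, where switching can serve a mutant better than either fixed environment [8].

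## V. The onset of bet-hedging in the Fermi process

References [7,9] found that variance can harm a beneficial mutant. They measured $\phi_1$ in models where $b$ fluctuates, and

$$
\bar b\,\phi_1=\psi-\operatorname{Cov}\big(b(0),\varphi_1(0)\big).\tag{8}
$$

In the two-state Fermi process, $\psi$ always increases with variance. Any advantage of reducing fitness variance therefore comes entirely from the covariance term. This term reflects the time of arrival: a mutant inserted at random starts in a bad period more often than one that had to win its place.

The next result determines when this effect can prevail. We compare a fluctuating mutant with the completely hedged mutant of the same mean fitness, whose fixation probability is $\phi^0(\mu_f)$.

**Theorem 5.** *Consider the Fermi process in a two-state environment, with $N\ge3$.*

*(a) If $\mu_f\le1/2$ and $\sigma_f>0$, then $\phi_1>\phi^0(\mu_f)$ for every switching rate and every $p_1,p_2$.*

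*(b) For every $\mu_f\in(1/2,1)$, there are a two-state environment and a strategy of mean fitness $\mu_f$ for which $\phi_1<\phi^0(\mu_f)$.*

The proof is in Appendix D. Since $\phi^0$ is continuous and increasing, complete hedging can be worth a loss of mean fitness exactly when $\mu_f>1/2$. This threshold does not depend on $N$.

At $\mu_f=1/2$, part (a) gives $\phi_1>1/N$, which accounts for the leftward displacement of the neutral line in Fig. 6 of Ref. [9]. Above the threshold the gain is limited. Corollary 3 and $b\le1$ give $\phi^0\le\phi_1/\mu_f<2\phi_1$, and this holds in any stationary environment.

The restriction to complete hedging is needed. The slope of $\phi^0$ is $2(N-1)/N$ at $1/2$ and only $1$ at $1$. In a nearly frozen environment with $b_1$ just below $1/2$ and a rare state with $b_2$ near $1$, a small reduction of variance can therefore raise $\phi_1$ even when $\mu_f<1/2$.

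## VI. Summary and conclusions

We have shown that the invasion rate of a mutant in a finite Moran population is strictly convex in its fitness process, for any admissible stationary environment. Under survival selection this is convexity of the fixation probability. Within a family of fluctuation amplitudes, the Kelly strategy is consequently a lower bound on the risk that the best invader takes.

In the two-state Fermi process, larger variance and slower switching always raise the invasion rate. Bet-hedging gains in that model come from the time at which the mutant is introduced. For $N\ge3$, complete hedging can produce such a gain exactly when the mutant is fitter than the resident on average.

These conclusions concern competition within a population of fixed size. When the whole population can die out, simulations show that small populations evolve strategies safer than the growth optimum [19]. The two kinds of finite-size effect thus act in opposite directions.

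Two questions remain open. We have not proved that $\psi$ is convex along the Fermi constraint $b+d=1$, where both rates change together. We also do not know whether Theorem 5(a) extends to all stationary environments.

## Appendix A: Proof of the convexity principle

### 1. Accumulated invasions

Fix numbers $0=f_0<f_1<\dots<f_N=1$. For $t\ge0$, let $u_j(t)$ be the expectation of $f_{X(0)}$, given the environment and $X(-t)=j$.

In this appendix and the next, time runs backwards, so rates and their perturbations are evaluated at $-t$. Differential equations hold almost everywhere. Terms containing $\lambda_0=0$ or $\lambda_N=0$ are omitted. Constants $c,C>0$ depend only on $N$, $f$ and the bounds on the rates.

Put $v_j=u_{j+1}-u_j$ for $0\le j<N$. The backward equation gives $u_0=0$, $u_N=1$ and

$$
\dot u_j=\lambda_j(bv_j-dv_{j-1}),\tag{A1}
$$

$$
\dot v_j=b(\lambda_{j+1}v_{j+1}-\lambda_jv_j)+d(\lambda_jv_{j-1}-\lambda_{j+1}v_j).\tag{A2}
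$$

Equation (A2) is the master equation of a birth–death chain on $\{0,\dots,N-1\}$, the Siegmund dual. Its jump rates are bounded above and below, and its initial law is positive. Hence $v_j(t)\ge c$ for all $j$ and $t$.

The population is absorbed with probability at least $c$ in each unit of time, so $|u_j(t)-\varphi_j(-t)|\le Ce^{-ct}$. By stationarity,

$$
\psi[b,d]=\lim_{T\to\infty}\frac{\mathbb E\,\Psi_T}{T},\qquad\Psi_T[b,d]=\int_0^Tb\,u_1\,dt.\tag{A3}
$$

For $0\le j<N$, define

$$
U_j(t)=\Psi_t+\sum_{k=1}^j\frac{u_k(t)}{\lambda_k},\qquad\text{so that}\qquad\dot U_j=bu_{j+1}-du_j.\tag{A4}
$$

The derivative follows by telescoping Eq. (A1). The difference $U_{N-1}-U_0$ is bounded, and $\dot U_{N-1}=b-d+d(1-u_{N-1})$. Since $1-\varphi_{N-1}$ is the fixation probability of a single resident and $\lambda_j=\lambda_{N-j}$, averaging gives

$$
\psi[b,d]=\bar b-\bar d+\psi[d,b].\tag{A5}
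$$

Next, introduce the time-dependent Markov generator

$$
(\mathcal MF)_j=b\lambda_{j+1}(F_{j+1}-F_j)+d\lambda_j(F_{j-1}-F_j),\qquad0\le j<N.
$$

Let $P(T,t)$ be the propagator of $\dot F=\mathcal MF$. It is a stochastic matrix, and all its entries are at least $c$ when $T-t\ge1$. Set

$$
\chi(t)=\sum_{j=0}^{N-1}P_{0j}(T,t)\,u_{j+1}(t)\in[0,1].\tag{A6}
$$

### 2. The second variation

**Proposition.** *Let $b$, $b+h$ and $d$ be deterministic measurable functions with values in a fixed compact subset of $(0,\infty)$. For $T\ge2$ and $0<\tau\le1$,*

$$
\Psi_T[b+h,d]\ge\Psi_T[b,d]+\int_0^T\chi h\,dt+c\int_0^{T-2}\Big(\int_t^{t+\tau}h\Big)^2dt,\tag{A7}
$$

*where $\chi$ is computed at $(b,d)$.*

*Proof.* Replace $b$ by $b+\varepsilon h$, with $0\le\varepsilon\le1$, and continue to call it $b$. Solutions of the linear system (A1) are smooth in $\varepsilon$. Denote $\varepsilon$-derivatives by primes and put $w_j=u_j'$. All these derivatives vanish at $t=0$, and $w_0=w_N=0$.

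Since $u_j=\lambda_j(U_j-U_{j-1})$ for $0<j<N$, differentiating Eqs. (A4) and (A1) gives

$$
\dot U_j'=(\mathcal MU')_j+hu_{j+1},\qquad\dot U_j''=(\mathcal MU'')_j+2hw_{j+1},\tag{A8}
$$

$$
\dot w_j=\lambda_j\big[b(w_{j+1}-w_j)+d(w_{j-1}-w_j)+hv_j\big].\tag{A9}
$$

The first equation in (A8) yields $\Psi_T'=\int_0^T\chi h\,dt$.

The source $2hw_{j+1}$ in the second equation has no fixed sign. To remove it, define

$$
g_j=\lambda_jv_j,\qquad\theta_j=\frac{w_j}{g_j},\qquad Q_{j-1}=g_j\theta_j^2\qquad(0<j<N),
$$

with $g_0=g_N=\theta_0=\theta_N=Q_{N-1}=0$. For $1\le j\le N$, let

$$
R_{j-1}=(\mathcal MQ)_{j-1}+2hw_j-\dot Q_{j-1}.
$$

For $j<N$, we have $\dot Q_{j-1}=2\theta_j\dot w_j-\lambda_j\theta_j^2\dot v_j$. Substitute Eqs. (A2) and (A9). The terms containing $h$ cancel. The coefficient of $b$ in $R_{j-1}$ is

$$
\begin{aligned}
&\lambda_j\big[g_{j+1}\theta_{j+1}^2-g_j\theta_j^2-2\theta_j(g_{j+1}\theta_{j+1}-g_j\theta_j)+\theta_j^2(g_{j+1}-g_j)\big]\\
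&\qquad=\lambda_jg_{j+1}(\theta_{j+1}-\theta_j)^2.
\end{aligned}
$$

The coefficient of $d$ is

$$
\begin{aligned}
&\lambda_{j-1}(g_{j-1}\theta_{j-1}^2-g_j\theta_j^2)-2\lambda_j\theta_j(g_{j-1}\theta_{j-1}-g_j\theta_j)+\lambda_j\theta_j^2(\lambda_jv_{j-1}-\lambda_{j+1}v_j)\\
&\qquad=v_{j-1}(\lambda_j\theta_j-\lambda_{j-1}\theta_{j-1})^2+(2\lambda_j-\lambda_{j-1}-\lambda_{j+1})\,g_j\theta_j^2.
\end{aligned}
$$

Because $2\lambda_j-\lambda_{j-1}-\lambda_{j+1}=2/N$, we obtain

$$
R_{j-1}=b\lambda_jg_{j+1}(\theta_{j+1}-\theta_j)^2+dv_{j-1}(\lambda_j\theta_j-\lambda_{j-1}\theta_{j-1})^2+\frac{2d}{N}g_j\theta_j^2\ \ge\ c\,\theta_j^2.\tag{A10}
$$

The remaining component is $R_{N-1}=d\lambda_{N-1}Q_{N-2}\ge0$.

The vector $D=U''-Q$ satisfies $\dot D=\mathcal MD+R$ and $D(0)=0$. Therefore

$$
\Psi_T''=Q_0(T)+\int_0^T\sum_jP_{0j}(T,t)R_j(t)\,dt\ \ge\ c\int_0^{T-1}|\theta(t)|^2dt.\tag{A11}
$$

Finally, Eqs. (A2) and (A9), together with $v_1\ge c$, give $|\dot\theta_1-h|\le C|\theta|$. Hence

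$$
\Big(\int_t^{t+\tau}h\Big)^2\le C\Big(|\theta(t)|^2+|\theta(t+\tau)|^2+\int_t^{t+1}|\theta|^2\Big).
$$

Integrating over $0\le t\le T-2$ and using Eq. (A11) gives $\Psi_T''\ge c\int_0^{T-2}(\int_t^{t+\tau}h)^2dt$, uniformly in $\varepsilon$. Taylor's formula now gives Eq. (A7). ∎

### 3. Proof of Theorem 1

Let $h\ne0$ be bounded and stationary. Then $\mathbb E(\int_0^\tau h)^2>0$ for some $\tau\le1$. Otherwise $h$ would almost surely integrate to zero over every rational interval. It would then vanish almost everywhere, and stationarity would give $h(0)=0$ almost surely. For this $\tau$, the expectation of the last term in Eq. (A7) is a positive multiple of $T-2$.

Take $b=\alpha b^{(1)}+(1-\alpha)b^{(2)}$ with $b^{(1)}\ne b^{(2)}$. Apply Eq. (A7) with $h=b^{(1)}-b$ and with $h=b^{(2)}-b$, and add the results with weights $\alpha$ and $1-\alpha$. The linear terms cancel. Taking expectations and using Eq. (A3) proves strict convexity in $b$. Equation (A5) transfers it to $d$. ∎

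## Appendix B: Proofs of the corollaries

By Eq. (A5), the two Moran processes are related by

$$
\psi_{\rm surv}[s]=\bar s+\psi_{\rm fec}[-s].\tag{B1}
$$

Since $\Psi_T'=\int\chi h\,dt$ with $0\le\chi\le1$, a constant $a\ge0$ satisfies

$$
0\le\psi[s+a]-\psi[s]\le a\tag{B2}
$$

under fecundity selection. By Eq. (B1), this also holds under survival selection.

*Proof of Corollary 2.* (a) By Eq. (B1), it suffices to treat fecundity selection. Apply Eq. (A7) with $b=1+s$ and $h=\sigma\xi$. The kernel $\chi$ depends only on the path of $s$, so the linear term has mean zero. Thus $\psi[s+\sigma\xi]>\psi[s]$ for every $\sigma>0$. A convex function with this property is strictly increasing on $\sigma\ge0$.

(b) This is immediate from strict convexity.

(c) Put $F(\sigma)=\psi[\mu(\sigma_K)+\sigma\xi]$. These strategies are admissible from $\sigma=0$ to slightly beyond $\sigma_K$, and $F$ is convex and strictly increasing there. For $\sigma<\sigma_K$, Eq. (B2) gives $\psi[s_\sigma]\le F(\sigma)<F(\sigma_K)=\psi[s_{\sigma_K}]$. For $\sigma$ slightly above $\sigma_K>0$, convexity and Eq. (B2) give

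$$
\psi[s_\sigma]-\psi[s_{\sigma_K}]\ge\frac{F(\sigma_K)-F(0)}{\sigma_K}(\sigma-\sigma_K)-\big[\mu(\sigma_K)-\mu(\sigma)\big].
$$

The first coefficient is positive. At a differentiable interior maximum, the bracket is $o(\sigma-\sigma_K)$. ∎

*Proof of Corollary 3.* Put $b^0=(\bar b/\bar d)\,d$ and $h=b-b^0$, so that $\bar h=0$. The rates $(b^0,d)$ are a time change of the constant rates $(\bar b,\bar d)$. Hence $\psi[b^0,d]=\bar b\,\phi^0$.

Choose $f_j$ to be the fixation probabilities for these constant rates. At $(b^0,d)$ we then have $u(t)\equiv f$, and $\mathcal M$ is $d$ times a fixed irreducible generator. It follows that $|\chi(t)-\chi_\infty|\le Ce^{-c(T-t)}$ for a deterministic constant $\chi_\infty$.

The linear term in Eq. (A7) therefore has bounded expectation as $T\to\infty$. Equation (A3) gives $\psi[b,d]\ge\psi[b^0,d]$, with strict inequality unless $h=0$. ∎

## Appendix C: Monotonicity in variance and switching rate

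From now on, $u_j(\omega)$ denotes the fixation probability from $j$ mutants and environmental state $\omega$. We again write $v_j=u_{j+1}-u_j$. Angle brackets denote the average over the stationary law $p_\omega$. Then $\phi_1=\langle u_1\rangle$, $\psi=\langle bu_1\rangle$, and

$$
(\mathcal Au)_j:=bu_{j+1}+du_{j-1}-(b+d)u_j+\frac{\nu}{\lambda_j}\mathcal Gu_j=0,\qquad0<j<N,\tag{C1}
$$

with $u_0=0$ and $u_N=1$. Absorption is certain, so this system is nonsingular and its solution is smooth in the parameters, including at $\nu=0$.

**Ordering.** We first show that $u_j(\omega)$ is strictly increasing in $j$, and strictly increasing in $\omega$ for $0<j<N$.

Couple two copies started from $j\le j'$ and $\omega\le\omega'$. Run the environments independently until they meet, and together afterwards. Run the populations independently while they differ. When they agree, let them jump together in each direction at the smaller of their two rates, and separately at the excess rates. Since $b$ is nondecreasing and $d$ is nonincreasing, both orders are preserved.

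If $j<j'$, there is a positive probability that the lower copy dies out and the upper one fixes. If $0<j=j'<N$ and $\omega<\omega'$, there is a positive probability that the environments first reach $1$ and $n$ and the populations then separate. This proves strictness.

**Derivative formula.** The generator $\mathcal G$ is self-adjoint for $p_\omega$, and $\lambda_j=\lambda_{N-j}$. If $F_0=F_N=0$, summation by parts therefore gives

$$
\sum_{j=1}^{N-1}\langle u_{N-j}(\mathcal AF)_j\rangle=\sum_{j=1}^{N-1}\langle F_j(\mathcal Au)_{N-j}\rangle-\langle bF_1\rangle=-\langle bF_1\rangle.
$$

Let a prime denote the derivative in $\sigma$ or $\nu$. Take $F=u'$ and use $\mathcal Au'=-\mathcal A'u$. This yields

$$
\psi'=\langle b'H_{N-1}\rangle-\langle d'H_{N-2}\rangle+\nu'\sum_{j=1}^{N-1}\frac{\langle u_{N-j}\,\mathcal Gu_j\rangle}{\lambda_j},\qquad H_r=\sum_{k=0}^rv_ku_{r+1-k}.\tag{C2}
$$

**Signs.** Let $Y,\tilde Y$ be independent, each with law $v_k(\omega)$ on $\{0,\dots,N-1\}$. Then $\Pr(Y<j)=u_j(\omega)$ and $H_r(\omega)=\Pr(Y+\tilde Y\le r)$.

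Raising $\omega$ makes both variables stochastically smaller. Replacing their laws one at a time shows that $H_r$ increases with $\omega$. The increase is strict because of the term $v_ru_1$. By Chebyshev's covariance inequality,

$$
\partial_\sigma\psi=\langle\xi H_{N-1}\rangle+\langle\zeta H_{N-2}\rangle>0.
$$

For the switching rate, detailed balance gives

$$
\langle u_{N-j}\,\mathcal Gu_j\rangle=-\sum_{\omega<n}p_\omega\mathcal G_{\omega,\omega+1}\,[u_{N-j}(\omega+1)-u_{N-j}(\omega)]\,[u_j(\omega+1)-u_j(\omega)]<0.
$$

Thus $\partial_\nu\psi<0$, which proves Theorem 4. ∎

## Appendix D: The bet-hedging threshold

Here $b+d=1$, $\mathcal GF=\langle F\rangle-F$, and the states are labeled so that $b_1<b_2$. Put $\bar u_j=\langle u_j\rangle$ and $\Gamma_j=\operatorname{Cov}(b,u_j)$. We have $\Gamma_0=\Gamma_N=0$, and Appendix C gives $\Gamma_j>0$ for $0<j<N$.

### 1. An equation for the covariances

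Averaging Eq. (C1) shows that $\langle bu_{j+1}-du_j\rangle$ does not depend on $j$. Its value at $j=0$ is $\psi$, so

$$
\bar b\,\bar u_{j+1}-\bar d\,\bar u_j+\Gamma_j+\Gamma_{j+1}=\psi,\qquad0\le j<N.\tag{D1}
$$

On two states, $\operatorname{Cov}(b,bF)=\sigma_f^2\langle F\rangle+b^*\operatorname{Cov}(b,F)$, where $b^*=p_1b_2+p_2b_1$. Taking the covariance of Eq. (C1) with $b$ gives

$$
\sigma_f^2(\bar u_{j+1}-\bar u_{j-1})+b^*\Gamma_{j+1}+(1-b^*)\Gamma_{j-1}-(1+\nu/\lambda_j)\Gamma_j=0.
$$

Eliminate $\bar u_{j+1}$ and $\bar u_{j-1}$ using Eq. (D1) at $j$ and $j-1$. The result, for $0<j<N$, is

$$
(\mathcal L\Gamma)_j=-\kappa\big[\psi+(\bar d-\bar b)\bar u_j\big],\tag{D2}
$$

where

$$
(\mathcal LF)_j=a_+(F_{j+1}-F_j)+a_-(F_{j-1}-F_j)-(2\kappa+\nu/\lambda_j)F_j,
$$

$$
\kappa=\frac{\sigma_f^2}{\bar b\bar d},\qquad a_+=b^*-\frac{\sigma_f^2}{\bar b}=\frac{b_1b_2}{\bar b},\qquad a_-=1-b^*-\frac{\sigma_f^2}{\bar d}=\frac{d_1d_2}{\bar d}.
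$$

All three constants are positive.

### 2. Proof of Theorem 5(a)

Assume $\bar b\le\bar d$. We claim that

$$
\Gamma_j>\frac{N-j}{N-1}\,\Gamma_1,\qquad2\le j\le N-1.\tag{D3}
$$

Set $Z_j=\Gamma_j-\Gamma_1(N-j)/(N-1)$, so that $Z_0<0$ and $Z_1=Z_N=0$. The right side of Eq. (D2) is nonincreasing in $j$. Applying $\mathcal L$ to $N-j$ gives

$$
a_--a_+-2\kappa(N-j)-\nu N/j,
$$

which is strictly increasing. Hence $(\mathcal LZ)_j$ is strictly decreasing.

Suppose that Eq. (D3) fails. Then $Z$ attains its minimum over $\{1,\dots,N\}$ at some $k$ with $2\le k<N$ and $Z_k\le0$. There $(\mathcal LZ)_k\ge0$, so $(\mathcal LZ)_j>0$ for $1\le j<k$. However, the maximum of $Z$ over $\{0,\dots,k\}$ is nonnegative and is attained at some $1\le j<k$. At that point $(\mathcal LZ)_j\le0$, a contradiction. This proves Eq. (D3).

Let $m_j$ be the fixation probability from $N-j$ mutants at the constant rates $\bar b,\bar d$. Then $m_0=1$, $m_{N-1}=\phi^0$, $m_N=0$, and

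$$
\bar b\,(m_{j-1}-m_j)=\bar d\,(m_j-m_{j+1}).
$$

Thus $m$ is strictly decreasing, and it is convex because $\bar b\le\bar d$. In particular, $m_j/m_1\le(N-j)/(N-1)$ for $j\ge1$.

Subtracting consecutive instances of Eq. (D1) gives $\bar b\,\bar u_{j+1}+\bar d\,\bar u_{j-1}-\bar u_j=\Gamma_{j-1}-\Gamma_{j+1}$. Multiply by $m_j$, sum over $0<j<N$, and sum by parts:

$$
\bar b\,(\phi_1-\phi^0)=-m_2\Gamma_1+\sum_{j=2}^{N-1}(m_{j-1}-m_{j+1})\Gamma_j.
$$

By Eq. (D3), $\Gamma_j>\Gamma_1m_j/m_1$ in every term of the sum, which is nonempty since $N\ge3$. Therefore

$$
\bar b\,(\phi_1-\phi^0)>-m_2\Gamma_1+\frac{\Gamma_1}{m_1}\sum_{j=2}^{N-1}(m_{j-1}m_j-m_jm_{j+1})=0.\qquad∎
$$

### 3. Proof of Theorem 5(b)

For small $\varepsilon>0$, take $b_1=1/2$, $b_2=1-\varepsilon$ and $p_2=(\mu_f-1/2)/(1/2-\varepsilon)$. The mean fitness is $\mu_f$. As $\nu\to0$, $\phi_1$ tends to $p_1/N+p_2\,\phi^0(1-\varepsilon)$. As $\varepsilon\to0$, this tends to

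$$
\frac{2(1-\mu_f)}{N}+2\mu_f-1=\frac{N-(N-2)\gamma}{N(1+\gamma)},\qquad\gamma=\frac{1-\mu_f}{\mu_f}\in(0,1).
$$

By Eq. (4), this limit is smaller than $\phi^0(\mu_f)$ precisely when

$$
(N-2)(\gamma+\gamma^N)-2\sum_{k=2}^{N-1}\gamma^k>0.
$$

The left side equals $\sum_{k=2}^{N-1}\gamma(1-\gamma^{k-1})(1-\gamma^{N-k})$, which is positive for $N\ge3$. Choosing $\varepsilon$ and then $\nu$ sufficiently small gives the required example. ∎

## Appendix E: Equivalence with the discrete-time Fermi process

In the model of Ref. [9], a population in state $j$ changes with probability $\lambda_j/N$ per step, whatever the environment. The change is upward with probability $b_\omega$. The environmental transition matrix is $\rho I+(1-\rho)\Pi$, where $\rho=1-p_+-p_-\in(0,1)$ and both rows of $\Pi$ equal $(p_1,p_2)$.

The number of steps between consecutive population changes is geometric and independent of the environment. Across that interval, the environment has transition matrix $r_jI+(1-r_j)\Pi$, with

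$$
r_j=\sum_{k\ge1}\frac{\lambda_j}{N}\Big(1-\frac{\lambda_j}{N}\Big)^{k-1}\rho^k=\frac{\lambda_j}{\lambda_j+N(1-\rho)/\rho}.
$$

In continuous time, the waiting time is exponential with rate $\lambda_j$. The same matrix arises with $r_j=\lambda_j/(\lambda_j+\nu)$. Under Eq. (2), and starting from a stationary environment, the two models therefore have the same law when observed at population changes. They have the same $\phi_1$, and also the same $\psi$ if the mutant's entry is counted as the first change.

## References

[1] J. L. Kelly, Bell Syst. Tech. J. **35**, 917 (1956).

[2] R. C. Lewontin and D. Cohen, Proc. Natl. Acad. Sci. USA **62**, 1056 (1969).

[3] J. Starrfelt and H. Kokko, Biol. Rev. **87**, 742 (2012).

[4] N. Takahata, K. Ishii, and H. Matsuda, Proc. Natl. Acad. Sci. USA **72**, 4541 (1975).

[5] H. Uecker and J. Hermisson, Genetics **188**, 915 (2011).

[6] I. Cvijović, B. H. Good, E. R. Jerison, and M. M. Desai, Proc. Natl. Acad. Sci. USA **112**, E5021 (2015).

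[7] M. Danino and N. M. Shnerb, *Fixation and absorption in a fluctuating environment*, arXiv:1710.08807.

[8] P. Ashcroft, P. M. Altrock, and T. Galla, J. R. Soc. Interface **11**, 20140663 (2014).

[9] R. Calvo, M. A. Muñoz, and T. Galla, *Navigating uncertainty: Risk-averse vs. risk-prone strategies in populations facing demographic and environmental stochasticity*, arXiv:2409.16127.

[10] D. M. McCandlish, C. L. Epstein, and J. B. Plotkin, *Formal properties of the probability of fixation: identities, inequalities and approximations*, arXiv:1312.1673.

[11] S. Fond and S. M. Ross, Naval Res. Logist. Q. **25**, 483 (1978).

[12] A. Svoronos and L. Green, J. Appl. Probab. **25**, 224 (1988).

[13] S. M. Ross, J. Appl. Probab. **15**, 602 (1978).

[14] C.-S. Chang, X. Chao, and M. Pinedo, Adv. Appl. Probab. **23**, 210 (1991).

[15] D. Siegmund, Ann. Probab. **4**, 914 (1976).

[16] B. Hajek, Z. Wahrscheinlichkeitstheor. Verw. Geb. **68**, 315 (1985).

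[17] P. A. P. Moran, Proc. Cambridge Philos. Soc. **54**, 60 (1958).

[18] M. Rothschild and J. E. Stiglitz, J. Econ. Theory **2**, 225 (1970).

[19] M. Mendívil-Carboni, J. J. Mazo, and L. Dinis, *Evolutionary adaptation through bet-hedging in finite populations under fluctuating environments*, arXiv:2607.27983.
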